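# Thresholded Basis Pursuit without Incoherence: Sharp Generalization Bounds for Pruned Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Shi, Schaeffer and Ward bound the generalization error of basis pursuit on $N$ random Fourier features, followed by thresholding to $s$ terms. Their theorem and the related later results need nearly orthogonal features. We prove a bound for all bounded features and all distributions of data and weights.

The cost of pruning is $B\sqrt{\Lambda/s}$, where $B$ is the $\ell_1$-norm of the target's coefficients and $\Lambda$ is determined by the spectra of the $s\times s$ Gram matrices. For one-shot thresholding, $\Lambda$ is the largest eigenvalue, which can be as large as $s$. If the smallest coefficient is removed repeatedly with refitting, $\Lambda$ is a clipped mean of the eigenvalues. The cost is then always $O(s^{-1/2})$, and it is $\tilde O(s^{-1})$ for Gaussian Fourier features in fixed dimension. Both bounds are sharp. The rate $s^{-1/2}$ needs only $O(s\log s\log N)$ samples, and the contribution of Gaussian noise vanishes as the sample grows.

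## 1 Introduction

Random feature models replace a kernel by a finite random dictionary (Rahimi and Recht, 2008). Sparse versions draw many features and keep few of them. Hashemi et al. (2021) select the features by basis pursuit (BP) and thresholding. The SHRIMP method of Xie et al. (2021) selects them by iterative magnitude pruning.

The main theorem of Xie et al. concerns thresholded BP with features $e^{i\langle x,\omega\rangle}$, data $x\sim\mathcal N(0,\gamma^2I_d)$ and weights $\omega\sim\mathcal N(0,\sigma^2I_d)$. It assumes

$$
(1+2\gamma^2\sigma^2)^{d/2}\ge \tfrac{\sqrt{41}}2(2s-1),\qquad m\ge4(1+2\gamma^2\sigma^2)^d\log(N^2/\delta). \tag{1}
$$

Under (1), its error bound is at best of order

$$
\eta+\kappa_{s,1}(c^\star). \tag{2}
$$

Here $m$ is the sample size, $\eta$ is the BP tolerance, and $\kappa_{s,1}(c^\star)$ is the $\ell_1$ tail of the target's coefficients.

This result has three limitations. First, (1) forces $m\gtrsim s^2$. Second, the tail in (2) typically stays of constant size when $s\ll N$. Third, for $\gamma=1$, condition (1) excludes the variance $\sigma^2=1/d$ that Xie et al. use for dense features in their experiments. They point out this last gap themselves.

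We make the following contributions.

1. For the same estimator, we prove a sharp bound without (1). Under the coherence condition used by Xie et al., it replaces $\kappa_{s,1}$ by $\kappa_{s,1}/\sqrt s$.
2. If thresholding is done one coefficient at a time with refitting, this improved bound holds for every feature matrix. It improves further when the features are strongly correlated.
3. We prove lower bounds within the Gaussian Fourier model. In particular, one-shot thresholding can have constant error where iterative thresholding attains the optimal rate.
4. We prove a corresponding guarantee for SHRIMP with a decreasing ridge penalty.

### 1.1 Related Work

**Sparse Random Feature Models.** Chen and Schaeffer (2021) replace coherence by a restricted isometry estimate, which Saha et al. (2022) also use for hard-ridge thresholding. Their sample size is nearly linear in $s$, but their variance condition grows with $N$ (Table 1).

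Adcock et al. (2026) obtain the tail $\kappa_{s,1}/\sqrt s$ for thresholded $\ell_1$ decoders in bounded Riesz systems. Their bounds depend on the Riesz constants, which degenerate for correlated random features. For unpruned $\ell_1$-constrained estimators, bounds without such conditions are known (Srebro et al., 2010). Our sampling lemma adapts the entropic descent argument of Burstein et al. (2026) from flat orthogonal matrices to bounded dictionaries. The method of that lemma is theirs.

*Table 1. Hypotheses for Gaussian Fourier features, at fixed confidence and bounded ridge parameter.*

| Result | Variance condition | Samples | Gaussian noise term vanishes |
|---|---|---|---|
| Hashemi et al.; Xie et al. | $(1+2\gamma^2\sigma^2)^{d/2}\gtrsim s$ | at least $s^2\log N$ | no |
| Chen and Schaeffer; Saha et al. | $(1+4\gamma^2\sigma^2)^{d/4}\gtrsim N$ | $s\log^2s\log N\log m$ | no |
| Theorem 1, iterative rules | none | $s\log s\log N$ | yes |

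**Pruning and Greedy Approximation.** Maurey's argument (Pisier, 1981) gives $s$-term approximations with error $B/\sqrt s$. Forward greedy methods attain this rate, and faster rates for compact dictionaries (Barron et al., 2008; Siegel and Xu, 2022). Our question is what deletion attains. Elesedy et al. (2020) study iterative magnitude pruning in linear models under conditions on the design.

Deleting the smallest of $k$ coordinates of an optimum on a simplex costs $O(k^{-2})$. This idea underlies the away steps of Clarkson (2010). We sharpen it by letting the surviving features compensate for the deleted one. We then sum the costs with a trace version of the elliptical potential argument (see Abbasi-Yadkori et al., 2011). Our residual rule is a form of backward elimination, related to Hassibi and Stork (1993) and to recombination (Hayakawa et al., 2022).

### 1.2 Notation

The letter $C$ denotes absolute constants. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. For $v\in\mathbb C^m$ we put $\|v\|_m=\|v\|_2/\sqrt m$, with inner product $\langle\cdot,\cdot\rangle_m$. This norm applies to functions through their sample values. The $\ell_1$ distance from $c$ to the $s$-sparse vectors is $\kappa_{s,1}(c)$. For a positive semidefinite matrix $G$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, set

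$$
\Phi(G)=\operatorname{tr}\,G(I+G)^{-1}=\sum_i\frac{\lambda_i}{1+\lambda_i}.
$$

Throughout, $2\le s\le N$, $0<\delta<1/2$ and $m\ge2\log(1/\delta)$.

## 2 Preliminaries

Let $\phi(x;\omega)$ be any measurable complex function with $|\phi|\le1$. Let $\mu$ be any probability measure on $\mathbb R^d$, and let $\rho$ be any probability density. The following definitions are those of Hashemi et al. (2021).

**Definition 2.1 (Bounded $\rho$-norm Function).** These are the functions $f(x)=\int\alpha(\omega)\phi(x;\omega)\,d\omega$ with $\|f\|_\rho:=\sup|\alpha/\rho|<\infty$.

**Definition 2.2 (Order-$q$ Function and $q$-sparse Weights).** An order-$q$ function has the form $f(x)=\frac1K\sum_{l=1}^Kg_l(x|_{\mathcal S_l})$ with $|\mathcal S_l|=q$. A set of $q$-sparse weights contains $n$ vectors for each $q$-subset of $[d]$, so $N=n\binom dq$. These vectors vanish off the subset and are drawn independently on it from a density $\rho$ on $\mathbb R^q$.

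Unless stated otherwise, $x_1,\dots,x_m\sim\mu$ and $\omega_1,\dots,\omega_N\sim\rho$ are independent. We observe $y_k=f(x_k)+\xi_k$. The noise is either arbitrary with $|\xi_k|\le2\nu$, or i.i.d. $\mathcal N(0,\nu^2)$ and independent of the data and weights.

Put $\phi_j=\phi(\cdot\,;\omega_j)$, $f_c=\sum_jc_j\phi_j$ and $A=(\phi_j(x_k))_{k,j}$, with columns $a_j$. Define

$$
c^\star_j=\frac{\alpha(\omega_j)}{N\rho(\omega_j)},\qquad f^\star=f_{c^\star},\qquad B=\|c^\star\|_1,\qquad G_S=\frac1mA_S^*A_S .
$$

We always have $B\le\|f\|_\rho$. The mean $\mathbb EB=\|\alpha\|_{L^1}$ can be much smaller.

## 3 Thresholded Basis Pursuit via Iterative Pruning

Given a vector $c^\sharp$ and a set $S\subseteq\operatorname{supp}c^\sharp$, to *refit on $S$* means to minimize $\|y-Ac\|_m$ over the simplex

$$
\Delta(S)=\{c:\ \operatorname{supp}c\subseteq S,\ \ c_j/c_j^\sharp\in[0,\infty)\text{ for }j\in S,\ \ \|c\|_1=\|c^\sharp\|_1\}.
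$$

A refit therefore preserves the phases and the $\ell_1$-norm. All ties may be broken arbitrarily.

**Algorithm 1 (Thresholded BP).**

*Stage I.* Compute $c^\sharp\in\arg\min\{\|c\|_1:\|y-Ac\|_m\le\eta\}$.

*Stage II.* If $c^\sharp$ is $s$-sparse, return it. Otherwise return the vector $\hat c$ given by one of three rules.

- **O (one-shot).** Keep the $s$ entries of $c^\sharp$ of largest modulus.
- **M (magnitude).** Start from $c=c^\sharp$ and $S=\operatorname{supp}c^\sharp$. While $|S|>s$, remove from $S$ an index minimizing $|c_j|$, and refit.
- **R (residual).** Proceed as in M, but remove the index whose removal leaves the smallest residual after refitting.

Rule O is the estimator in the theorem of Xie et al. We also study a variant of SHRIMP that uses only $\ell_2$ fits.

**Algorithm 2 (Ridge SHRIMP).** Fix $\tau>0$ and set $S_N=[N]$. For $k=N,\dots,s$, let $c^{(k)}$ minimize
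$$\|y-Ac\|_m^2+\tau k\|c\|_2^2$$
over vectors supported in $S_k$. If $k>s$, obtain $S_{k-1}$ by removing an index minimizing $|c_j^{(k)}|$. Return $c^{(s)}$.

**Discussion on Computational Complexity.** Rules M and R introduce no tuning parameter. They solve at most $\|c^\sharp\|_0$ and $\|c^\sharp\|_0^2$ convex quadratic programs, respectively. Algorithm 2 solves at most $N$ linear systems.

## 4 Theoretical Analysis

All proofs are in the appendix. Each rule has its own spectral parameter:

$$
\Lambda_{\rm O}=\max_{|S|=s}\lambda_1(G_S),\qquad
\Lambda_{\rm M}=\max_{|S|=s}\frac{1+\Phi(G_S)}s,\qquad
\Lambda_{\rm R}=\max_{|S|=s}\lambda_{\lceil s/4\rceil}(G_S).
$$

Since $\operatorname{tr}G_S\le s$, every feature matrix satisfies

$$
\Lambda_{\rm O}\le s,\qquad\Lambda_{\rm M}\le1,\qquad\Lambda_{\rm R}\le\min\{4,\,20\Lambda_{\rm M}\}.
$$

We also set

$$
\epsilon=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt N},\qquad
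L=\log(2N)\log\Big(2+\frac m{\log(2N)}\Big)+\log\frac1\delta .
$$

**Theorem 1 (Generalization Bounds for Thresholded Basis Pursuit).** *Let $f$ have bounded $\rho$-norm.*

*(a) With probability at least $1-4\delta$, the following holds for all $\eta\ge\epsilon\|f\|_\rho+2\nu$, all $s$ and each rule $X\in\{\mathrm O,\mathrm M,\mathrm R\}$. Stage I is feasible, and*

$$
\|f-f_{\hat c}\|_\mu\le C\left(\eta+B\sqrt{\frac{\Lambda_X}s}+B\sqrt{\frac Lm}\right). \tag{3}
$$

*(b) Suppose the noise is Gaussian and $\eta^2=\nu^2\big(1+6\sqrt{\log(1/\delta)/m}\big)+2\epsilon^2\|f\|_\rho^2$. With probability at least $1-7\delta$, Stage I is feasible and (3) holds with its term $\eta$ replaced by*

$$
\epsilon\|f\|_\rho+\sqrt{\nu(\nu+B)}\left(\frac{\log(2N/\delta)}m\right)^{1/4}.
$$

To compare (3) with (2), note that $B\le\kappa_{s,1}(c^\star)+s\|f\|_\rho/N$. Also, $L/m\le C/s$ as soon as

$$
m\ge s\big(\log(2s)\log(2N)+\log(1/\delta)\big). \tag{4}
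$$

So if (4) holds and $\Lambda_X\le4$, part (a) gives

$$
\|f-f_{\hat c}\|_\mu\le C\left(\eta+\frac{\kappa_{s,1}(c^\star)}{\sqrt s}\right). \tag{5}
$$

The same bound holds with $f^\star$ in place of $f$. Condition (1) implies (4), and the tolerance chosen by Xie et al. is admissible in part (a).

For rules M and R, the condition $\Lambda_X\le4$ is automatic. For rule O, it follows by Gershgorin's theorem from the coherence bound $4/(\sqrt{41}(2s-1))$ used in their proof. It also follows from the restricted isometry property used by Chen and Schaeffer.

**Remark 1.1.** The earlier variance conditions make every target small. In the Gaussian Fourier model, with independent $\omega,\omega'\sim\rho$,

$$
\|f\|_\mu^2\le\|f\|_\rho^2\,\mathbb E e^{-\gamma^2\|\omega-\omega'\|_2^2/2}=\|f\|_\rho^2(1+2\gamma^2\sigma^2)^{-d/2}.
$$

Under (1), the zero function thus has error at most $\|f\|_\rho/\sqrt{3s}$. If $(1+4\gamma^2\sigma^2)^{d/4}\ge N$, its error is at most $\|f\|_\rho/\sqrt N$. Theorem 1 also covers targets for which $\|f\|_\mu$ is comparable to $\|f\|_\rho$.

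**Corollary 1.1 (Generalization Bounds for Order-$q$ Functions).** *Use Fourier features with $q$-sparse weights. Let $f$ have order $q$, and put $B_f=\frac1K\sum_l\|g_l\|_\rho$. Then Theorem 1 holds with $B$ replaced by $B_f$ and $\epsilon\|f\|_\rho$ replaced by $(1+\sqrt{2\log(1/\delta)})B_f/\sqrt n$.*

The corresponding corollary of Xie et al. fixes $s=nK$. Here $s$ is arbitrary, and the sample size (4) depends on $d$ only through $\log\binom dq$.

**Theorem 2 (Generalization Bound for Ridge SHRIMP).** *Let $f$ have bounded $\rho$-norm. With probability at least $1-4\delta$, for every $\tau\ge\max\{\Lambda_{\rm M}/s,\,L/m\}$, Algorithm 2 satisfies*

$$
\|f-f_{c^{(s)}}\|_\mu\le C\big(\nu+(\epsilon+\sqrt\tau)\|f\|_\rho\big).
$$

*The choice $\tau=\max\{1/s,L/m\}$ is always admissible.*

The next theorem shows that the pruning term in (3) is sharp up to a constant, and the sampling term up to the factor $\sqrt L$.

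**Theorem 3 (Lower Bounds).** *In (a)–(c), take Gaussian data, Gaussian weights, Fourier features and no noise.*

*For (a) and (b), fix $s\ge5$, $\theta\in[1/s,1-1/s]$, and $N,\eta$ with $2/N\le\eta^2\le\theta/(8s)$. Let $\gamma^2\sigma^2=-d^{-1}\log(1-\theta)$ and $f(x)=e^{-\sigma^2\|x\|_2^2/2}$, so that $B=\|f\|_\rho=1$. Both statements hold with probability tending to one as $d,m\to\infty$.*

*(a) We have $\Lambda_{\rm O}\asymp s(1-\theta)$, and rule O satisfies*
$$\|f-f_{\hat c}\|_\mu^2\ge\frac{1-\theta}8\ge\frac{\Lambda_{\rm O}}{32s}.$$

*(b) We have $\Lambda_{\rm M}\asymp\Lambda_{\rm R}\asymp\theta$, and every $s$-sparse $c$ satisfies*
$$\|f-f_c\|_\mu^2\ge\frac{\max\{\Lambda_{\rm M},\Lambda_{\rm R}\}}{16s}.$$

*(c) Let $d=2m$ and $\gamma^2\sigma^2=1/d$. For every estimator there is an $f$ with $\|f\|_\rho\le1$ on which its error is at least $1/(2e\sqrt{m+1})$ with probability at least $1/4$.*

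*(d) For every matrix $A$ there is a $c$ with $\|c\|_1=1$ such that every $z$ supported on at most $s/8$ indices of $\operatorname{supp}c$ satisfies $\|A(c-z)\|_m^2\ge2^{-27}\Lambda_{\rm R}/s$.*

The choice $\theta=1-1/e$ corresponds to $\gamma=1$ and $\sigma^2=1/d$. In that case one-shot thresholding has error above $0.2$ however large $s$ is. Rules M and R have the optimal error, of order $s^{-1/2}$.

In fixed dimension the iterative rules converge faster.

**Proposition 4 (Bounds on the Spectral Parameters).** *Take Fourier features, $\mu=\mathcal N(0,\gamma^2I_d)$ and $q$-sparse weights with $\rho=\mathcal N(0,\sigma^2I_q)$, where $1\le q\le d$. Put*

$$
r=\binom dq\big[C(1+\gamma\sigma)\log(mNd/\delta)\big]^q .
$$

*With probability at least $1-\delta$, we have $\Lambda_{\rm M}\le(r+2)/s$ for all $s$, and $\Lambda_{\rm R}\le1/(mN)$ for all $s>4r$.*

For fixed $d,\gamma,\sigma$, magnitude pruning therefore costs $B/s$ up to logarithms. Rule R matches the bound for unpruned BP while keeping only polylogarithmically many features.

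## 5 Discussion

Correlation between features affects the two kinds of thresholding in opposite ways. Under one-shot thresholding, the discarded terms can add coherently, so the largest eigenvalue controls the error. Under iterative thresholding, correlated survivors can replace a deleted feature, so only the bulk of the spectrum matters. This agrees with the experiments of Xie et al., in which small variances work well on smooth targets and pruning without retraining does poorly.

Our results do not cover the original SHRIMP iteration, which has no ridge penalty and removes a fixed fraction of the features at each step. We have not optimized the constants. We also do not claim that the logarithms in $L$ or the noise term in Theorem 1(b) are optimal.

# Appendix

Appendix A contains the deterministic pruning estimates and Appendix B the probabilistic estimates. Appendix C proves the results of Section 4.

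## A Pruning Estimates

For positive semidefinite $X$ and $Y$, the matrix $(I+X+Y)^{-1}$ is dominated by both $(I+X)^{-1}$ and $(I+Y)^{-1}$. Hence

$$
\Phi(X+Y)\le\Phi(X)+\Phi(Y). \tag{6}
$$

Also, $\Phi$ is monotone and $\Phi(X)\le\min\{\operatorname{rank}X,\operatorname{tr}X\}$.

**Lemma 5.** *Let $v_1,\dots,v_p$ have norm at most one in a finite-dimensional real or complex Hilbert space. Suppose that every set of at most $s$ of them has a Gram matrix with $\Phi\le D$. Then there are decompositions $v_k=r_k+\sum_{i<k}w_{ki}v_i$ with*

$$
\|w_k\|_2^2\le\min\{\|r_k\|,\tfrac14\},\qquad\sum_{k>s}\frac{\|r_k\|^2}{k^2}\le\frac{4D}{s^2}.
$$

*Proof.* Put $V_k=\sum_{i\le k}v_iv_i^*$, $r_k=(I+V_{k-1})^{-1}v_k$ and $w_{ki}=v_i^*r_k$. The identity $v_k=r_k+V_{k-1}r_k$ is the required decomposition. The first bound follows from

$$
\|w_k\|_2^2=r_k^*V_{k-1}r_k=r_k^*v_k-\|r_k\|^2\le\|r_k\|-\|r_k\|^2 .
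$$

By the Sherman–Morrison formula,

$$
\Phi(V_k)-\Phi(V_{k-1})=\frac{\|r_k\|^2}{1+v_k^*r_k}\ge\frac{\|r_k\|^2}2 .
$$

Sum this over a block $ls<k\le\min\{(l+1)s,p\}$. The sum of $v_kv_k^*$ over the block has the same nonzero eigenvalues as the block's Gram matrix. By (6), the block therefore has $\sum\|r_k\|^2\le2D$. Finally, $2D\sum_{l\ge1}(ls)^{-2}\le4D/s^2$. ∎

**Lemma 6 (Cost of Pruning).** *For each rule $X$, Algorithm 1 satisfies $\|\hat c\|_1\le\|c^\sharp\|_1$ and*

$$
\|A(\hat c-c^\sharp)\|_m\le6\|c^\sharp\|_1\sqrt{\Lambda_X/s}.
$$

*Proof.* The first claim holds by construction. Write $B_0=\|c^\sharp\|_1$ and $p=\|c^\sharp\|_0$. We may assume $p>s$.

**Rule O.** Split the indices into consecutive blocks $S_0,S_1,\dots$ of size $s$, the last possibly smaller, in order of decreasing modulus. Then $\|c^\sharp_{S_l}\|_2\le\|c^\sharp_{S_{l-1}}\|_1/\sqrt s$ for $l\ge1$. Hence

$$
\|A(\hat c-c^\sharp)\|_m\le\sqrt{\Lambda_{\rm O}}\sum_{l\ge1}\|c^\sharp_{S_l}\|_2\le B_0\sqrt{\Lambda_{\rm O}/s}.
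$$

**Reduction for rules M and R.** Put $\zeta_i=c_i^\sharp/|c_i^\sharp|$ and $b_i=\zeta_ia_i$. Parametrize $\Delta(S)$ by $c_i=\zeta_it_i$, where $t_i\ge0$ and $\sum t_i=B_0$. Let $F(t)=\|y-\sum t_ib_i\|_m^2$.

Suppose $t$ minimizes $F$ on this simplex and $t_i>0$ for all $i\in S$. Then the derivative of $F$ at $t$ vanishes along the simplex. For every $t'$ in the simplex it follows that

$$
F(t')-F(t)=\Big\|\sum_i(t'_i-t_i)b_i\Big\|_m^2. \tag{7}
$$

The vector $c^\sharp$ minimizes the residual on $\Delta(\operatorname{supp}c^\sharp)$. Indeed, a vector there with smaller residual could be shrunk slightly and remain feasible, contradicting $\ell_1$-minimality. Let $F_k$ be the value of $F$ when $|S|=k$. Applying (7) at $c^\sharp$ gives

$$
\|A(\hat c-c^\sharp)\|_m^2=\sum_{k=s+1}^p(F_{k-1}-F_k). \tag{8}
$$

If the current minimizer has a zero coordinate in $S$, then $F_{k-1}=F_k$ under either rule. It remains to treat the steps at which all its coordinates are positive, so that (7) applies.

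**Rule M.** Relabel the features so that index $k$ is the one removed when $|S|=k$. At that step $S=[k]$ and $t_k=\min_{i\le k}t_i\le B_0/k$.

Apply Lemma 5 to $v_i=(b_i,1)/\sqrt2$ in the real Hilbert space $\mathbb C^m\oplus\mathbb R$, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle_m$ on the first summand. The Gram matrix of a set $T$ of these vectors is
$$\tfrac14H+\tfrac14\overline H+\tfrac12\mathbf1\mathbf1^\top,$$
where $H$ is unitarily similar to $G_T$. By (6), its value of $\Phi$ is at most $2\Phi(G_T)+1$. So we may take $D=2s\Lambda_{\rm M}$.

At step $k$, define $u_k=0$ and $u_i=t_i+t_kw_{ki}$ for $i<k$. The $w_{ki}$ are real with $|w_{ki}|\le\frac12$, and $t_k$ is the smallest coordinate. Hence $u_i>0$ for $i<k$.

Rescale $u$ to a vector $t'$ with sum $B_0$. Then $t'$ is admissible for the next refit, and $\|t'-u\|_1=t_k|1-\sum_iw_{ki}|$. Therefore

$$
\Big\|\sum_i(t_i'-t_i)b_i\Big\|_m\le t_k\Big(\Big\|b_k-\sum_{i<k}w_{ki}b_i\Big\|_m+\Big|1-\sum_{i<k}w_{ki}\Big|\Big)\le2t_k\|r_k\|.
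$$

By (7), $F_{k-1}-F_k\le4B_0^2\|r_k\|^2/k^2$. Lemma 5 now bounds (8) by $32B_0^2\Lambda_{\rm M}/s$.

**Rule R.** At step $k$, let $T\subset S$ index the $s$ smallest coordinates of $t$, so that $\sum_{i\in T}t_i\le sB_0/k$. Let $U\subset\mathbb R^T$ consist of the vectors $h$ such that $\sum h_i=0$ and $(\zeta_ih_i)_{i\in T}$ is orthogonal to the top $\lceil s/4\rceil-1$ eigenvectors of $G_T$. Then

$$
\dim U\ge s-1-2(\lceil s/4\rceil-1)\ge\frac s4,\qquad\Big\|\sum_ih_ib_i\Big\|_m^2\le\Lambda_{\rm R}\|h\|_2^2\quad(h\in U).
$$

Let $P$ be the orthogonal projector onto $U$. Since $\sum_jP_{jj}\ge s/4$, some $j\in T$ has $P_{jj}>0$ and $t_j/P_{jj}\le4B_0/k$. The vector $h=-t_jPe_j/P_{jj}$ lies in $U$ and satisfies
$$h_j=-t_j,\qquad\|h\|_2=t_j/\sqrt{P_{jj}}\le4B_0/k.$$

Move from $t$ toward $t+h$ until a coordinate first vanishes. The resulting point is admissible for the refit that omits this coordinate. Rule R does at least as well, so (7) gives $F_{k-1}-F_k\le16B_0^2\Lambda_{\rm R}/k^2$. Thus (8) is at most $16B_0^2\Lambda_{\rm R}/s$. ∎

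## B Probabilistic Estimates

The first lemma is the standard argument of Rahimi and Recht (2008).

**Lemma 7.** *Let the weights be independent, and let $c_j^\star$ be a function of $\omega_j$ with $|c_j^\star|\le\beta_j$. Suppose $\mathbb Ef^\star(x)=f(x)$ for all $x$. Then each of $\|f-f^\star\|_\mu$ and $\|f-f^\star\|_m$ is at most $(1+\sqrt{2\log(1/\delta)})(\sum_j\beta_j^2)^{1/2}$ with probability at least $1-\delta$.*

*Proof.* Condition on the data. In either norm, independence gives $\mathbb E\|f-f^\star\|^2\le\sum_j\beta_j^2$. Changing $\omega_j$ changes the norm by at most $2\beta_j$. Apply McDiarmid's inequality. ∎

The second lemma follows the method of Burstein et al. (2026).

**Lemma 8.** *For any fixed weights, with probability at least $1-\delta$, all $c\in\mathbb C^N$ satisfy*

$$
\|f_c\|_\mu\le C\|Ac\|_m+C\|c\|_1\sqrt{L/m}.
$$

*Proof.* Let $\psi_1,\dots,\psi_{4N}$ be the functions $\pm\operatorname{Re}\phi_j$ and $\pm\operatorname{Im}\phi_j$. For a probability vector $p$, put $g_p=\sum_jp_j\psi_j$. If $\|c\|_1\le1/\sqrt2$, both $\operatorname{Re}f_c$ and $\operatorname{Im}f_c$ have this form. By homogeneity, it suffices to prove

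$$
\|g_p\|_\mu^2\le192\|g_p\|_m^2+CL/m\quad\text{for all }p. \tag{9}
$$

By continuity we may restrict to rational $p$. Write $\ell=\log(4N)$, and fix points $z_1,\dots,z_{2m}$.

*Step 1: encoding the level sets.* Given $p$, start from the uniform probability vector $\pi$ and run rounds $l=1,2,\dots$. In round $l$, repeat the following update while some $i$ has $|g_p(z_i)-g_\pi(z_i)|>2^{-l}$. Let $\varsigma$ be the sign of $g_p(z_i)-g_\pi(z_i)$, multiply each $\pi_j$ by $\exp(\varsigma2^{-l}\psi_j(z_i))$, and normalize.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(p\|\pi)$ by at least
$$2^{-l}|g_p(z_i)-g_\pi(z_i)|-4^{-l}/2\ge4^{-l}/2.$$
The divergence is nonnegative and initially at most $\ell$. So every round ends, and the numbers $n_l$ of updates satisfy

$$
\sum_l4^{-l}n_l\le2\ell. \tag{10}
$$

A *record* of length $l$ lists, for each round $h\le l$, a count for each of the $4m$ pairs $(i,\varsigma)$. Since updates commute, a record $R$ determines a vector $\pi$ and a set $E_R=\{i:|g_\pi(z_i)|>2\cdot2^{-l}\}$. The record $R_l$ produced by $p$ after $l$ rounds satisfies

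$$
\{i:|g_p(z_i)|>3\cdot2^{-l}\}\subseteq E_{R_l}\subseteq\{i:|g_p(z_i)|>2^{-l}\}. \tag{11}
$$

Put $\vartheta=(2+m/\ell)^{-1}$. Give a record with $n_h$ updates in round $h$ the weight
$$W(R)=\prod_{h\le l}\tfrac12(1-\vartheta)^{4m}\vartheta^{n_h}.$$
The weights of all records of length $l$ sum to $2^{-l}$, so the total weight is one. Since $\log2-4m\log(1-\vartheta)\le9\ell$, inequality (10) gives

$$
\sum_l4^{-l}\log\frac1{W(R_l)}\le\frac43\sum_h4^{-h}\Big(9\ell+n_h\log\frac1\vartheta\Big)\le CL. \tag{12}
$$

*Step 2: random splitting.* Independently for each $k\le m$, use a fair coin to place one of $k,m+k$ in a set $I$ and the other in $I'$. Because $(e^{1/4}+e^{-1/2})/2<1$, every fixed set $E$ satisfies
$$\mathbb E\exp\big(\tfrac14|E\cap I'|-\tfrac12|E\cap I|\big)\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every record satisfies

$$
|E_R\cap I'|\le2|E_R\cap I|+4\log\frac2{\delta W(R)}. \tag{13}
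$$

For $0\le u\le1$ we have
$$\sum_{l\ge1}4^{-l}\mathbf 1\{u>2^{-l}\}\le\tfrac43u^2,\qquad\sum_{l\ge1}4^{-l}\mathbf 1\{u>3\cdot2^{-l}\}\ge\tfrac1{36}u^2.$$
Apply (13) to $R_l$, multiply by $4^{-l}$ and sum over $l$. Using (11) and (12), we obtain

$$
\sum_{i\in I'}g_p(z_i)^2\le96\sum_{i\in I}g_p(z_i)^2+C_1L\quad\text{for all }p. \tag{14}
$$

Here $C_1$ is an absolute constant, which we enlarge so that $C_1L\ge4$.

*Step 3: symmetrization.* Now draw the $z_i$ independently from $\mu$. Then $I$ and $I'$ index two independent samples of size $m$. Suppose the first sample admits a $p$ with
$$\|g_p\|_\mu^2>192\|g_p\|_m^2+2C_1L/m.$$
Then $m\|g_p\|_\mu^2\ge8$, and $\operatorname{Var}(g_p^2)\le\|g_p\|_\mu^2$ because $|g_p|\le1$. By Chebyshev's inequality, with conditional probability at least $1/2$ the second sample has mean square at least $\|g_p\|_\mu^2/2$. In that case (14) fails. Hence (9) fails with probability at most $\delta$. ∎

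## C Proofs of Theorems in Section 4

### C.1 Proof of Theorem 1

Put $\beta=\epsilon\|f\|_\rho$, $g=f-f^\star$ and $u=\sqrt{\log(1/\delta)/m}\le1/\sqrt2$. Apply Lemma 7 with $\beta_j=\|f\|_\rho/N$. With probability at least $1-3\delta$, we have $\|g\|_\mu\le\beta$ and $\|g\|_m\le\beta$, and the conclusion of Lemma 8 holds.

Suppose for now that $c^\star$ is feasible in Stage I, and put $h=A(c^\sharp-c^\star)$. Then $\|c^\sharp\|_1\le B$, so $\|\hat c-c^\star\|_1\le2B$. Lemma 8 applied to $\hat c-c^\star$, together with Lemma 6, gives

$$
\|f-f_{\hat c}\|_\mu\le\beta+C\Big(\|h\|_m+B\sqrt{\Lambda_X/s}+B\sqrt{L/m}\Big). \tag{15}
$$

It remains to check feasibility and to bound $\|h\|_m$. For Gaussian noise, each of the chi-square bounds

$$
\|\xi\|_m^2\ge\nu^2(1-2u),\qquad\|\xi\|_m^2\le\nu^2(1+2u+2u^2) \tag{16}
$$

fails with probability at most $\delta$ (Laurent and Massart, 2000).

**(a)** Under either noise model, $\|\xi\|_m\le2\nu$ with probability at least $1-\delta$. Then $\|y-Ac^\star\|_m\le\beta+2\nu\le\eta$. So $c^\star$ is feasible and $\|h\|_m\le2\eta$, and (15) gives (3).

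**(b)** Condition on the data and weights. A standard Gaussian satisfies $\mathbb P(|Z|>t)\le e^{-t^2/2}$. Hence, outside an event of probability $4\delta$, we have (16) together with

$$
2|\operatorname{Re}\langle\xi,g\rangle_m|\le2\sqrt2\,\nu\beta u\le\beta^2+2\nu^2u,\qquad
\max_j|\langle\xi,a_j\rangle_m|\le2\nu\sqrt{\frac{\log(2N/\delta)}m}.
$$

Since $y-Ac^\star=\xi+g$, it follows that

$$
\nu^2(1-4u)-\beta^2\le\|y-Ac^\star\|_m^2\le\nu^2(1+6u)+2\beta^2=\eta^2 .
$$

So $c^\star$ is feasible. Expanding $\|\xi+g-h\|_m^2\le\eta^2$ and using $\|c^\sharp-c^\star\|_1\le2B$ gives

$$
\|h\|_m^2\le10\nu^2u+3\beta^2+2\beta\|h\|_m+8B\nu\sqrt{\log(2N/\delta)/m}.
$$

Therefore $\|h\|_m\le C\beta+C\sqrt{\nu(\nu+B)}\,(\log(2N/\delta)/m)^{1/4}$. Insert this in (15). ∎

### C.2 Proof of Corollary 1.1

Let $\alpha_l$ represent $g_l$ as in Definition 2.1. For a weight $\omega_j$ drawn on the subset $\mathcal S$, put

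$$
c_j^\star=\frac1{Kn}\sum_{l:\,\mathcal S_l=\mathcal S}\frac{\alpha_l(\omega_j|_{\mathcal S})}{\rho(\omega_j|_{\mathcal S})},\qquad
\beta_j=\frac1{Kn}\sum_{l:\,\mathcal S_l=\mathcal S}\|g_l\|_\rho .
$$

Then $\mathbb Ef^\star=f$ and $|c_j^\star|\le\beta_j$. Moreover, $\sum_j\beta_j=B_f$ and $\max_j\beta_j\le B_f/n$. Thus $\|c^\star\|_1\le B_f$ and $\sum_j\beta_j^2\le B_f^2/n$. The proof in C.1 now applies with $\beta=(1+\sqrt{2\log(1/\delta)})B_f/\sqrt n$. ∎

### C.3 Proof of Theorem 2

Relabel the features so that $S_k=[k]$, and let $J_k$ be the minimal objective value at step $k$. Apply Lemma 5 to the columns $a_k$ in $(\mathbb C^m,\|\cdot\|_m)$, with $D=s\Lambda_{\rm M}$.

Fix $k>s$, and write $c=c^{(k)}$ and $\lambda=\tau k$. Take $w=w_k$ if $\lambda\le1$, and $w=0$ otherwise. In both cases,

$$
\|A(e_k-w)\|_m^2+\lambda\|w\|_2^2\le\chi_k:=2\|r_k\|^2+\min\{1,\lambda^2\}.
$$

The vector $c'=c-c_k(e_k-w)$ is supported in $[k-1]$. The objective of step $k$ is a quadratic minimized at $c$, and $|c_k|^2\le\|c\|_2^2/k$. Its value at $c'$ is therefore at most
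$$J_k+(\chi_k/k+\tau)\|c\|_2^2.$$

Passing to step $k-1$ lowers the objective at $c'$ by $\tau\|c'\|_2^2$. Since $\|e_k-w\|_2^2\le5/4$, we have $\|c'\|_2^2\ge(1-3/\sqrt k)\|c\|_2^2$. Using also $\|c\|_2^2\le J_k/(\tau k)$, we obtain

$$
J_{k-1}\le J_k\Big(1+\frac{\chi_k}{\tau k^2}+3k^{-3/2}\Big).
$$

By Lemma 5 and the assumption on $\tau$,

$$
\sum_{k>s}\frac{\chi_k}{\tau k^2}\le\frac{8\Lambda_{\rm M}}{\tau s}+\int_0^\infty\min\Big\{\tau,\frac1{\tau t^2}\Big\}\,dt\le10 .
$$

Hence $J_s\le CJ_N$. On the event of Theorem 1(a), comparison with $c^\star$ gives
$$J_N\le(\epsilon\|f\|_\rho+2\nu)^2+\tau\|f\|_\rho^2.$$
Finally, $\|y-Ac^{(s)}\|_m^2\le J_s$ and $\tau\|c^{(s)}\|_1^2\le\tau s\|c^{(s)}\|_2^2\le J_s$. Apply Lemma 8 to $c^{(s)}-c^\star$, use $L/m\le\tau$, and add $\|f-f^\star\|_\mu\le\epsilon\|f\|_\rho$. ∎

### C.4 Proof of Theorem 3

**(a) and (b).** Here $\alpha=\rho$, so $c_j^\star=1/N$. With $a=\gamma^2\sigma^2$, Gaussian integration gives

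$$
\langle\phi_i,\phi_j\rangle_\mu=e^{-\gamma^2\|\omega_i-\omega_j\|_2^2/2},\qquad
\langle f,\phi_j\rangle_\mu=(1+a)^{-d/2}e^{-\frac{\gamma^2\|\omega_j\|_2^2}{2(1+a)}},\qquad
\|f\|_\mu^2=(1+2a)^{-d/2}.
$$

For $i\ne j$, all three quantities tend to $1-\theta$ in probability as $d\to\infty$. Their empirical versions differ from them by at most $m^{-1/2}$ in root mean square, uniformly in $d$.

The limiting Gram matrix of $(f,\phi_1,\dots,\phi_N)$ has quadratic form
$$Q(c_0,c)=(1-\theta)\Big|c_0+\sum_jc_j\Big|^2+\theta\|c\|_2^2.$$
This form is positive definite and $N$ is fixed. So with probability tending to one, in both $\|\cdot\|_\mu$ and $\|\cdot\|_m$,

$$
\tfrac12Q(c_0,c)\le\|c_0f+f_c\|^2\le2Q(c_0,c)\quad\text{for all }c_0,c. \tag{17}
$$

The eigenvalues of each $G_S$ are then within a factor two of $s(1-\theta)+\theta,\theta,\dots,\theta$. Hence

$$
\tfrac12s(1-\theta)\le\Lambda_{\rm O}\le4s(1-\theta),\qquad\tfrac13\theta\le\Lambda_{\rm M}\le4\theta,\qquad\tfrac12\theta\le\Lambda_{\rm R}\le2\theta .
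$$

For (a), the vector $c^\star$ is feasible because $2Q(-1,c^\star)=2\theta/N\le\eta^2$. By (17), $\|c^\sharp\|_2^2\le2\eta^2/\theta\le1/(4s)$. Any $s$ entries of $c^\sharp$ therefore have a sum of modulus at most $1/2$. Applying (17) to $\hat c$ gives $\|f-f_{\hat c}\|_\mu^2\ge(1-\theta)/8$.

For (b), let $c$ be $s$-sparse and put $z=\sum_jc_j$. Since $1-\theta\ge\theta/s$,
$$Q(-1,c)\ge(1-\theta)|1-z|^2+\frac\theta s|z|^2\ge\frac\theta{2s}.$$
Thus $\|f-f_c\|_\mu^2\ge\theta/(4s)$, which proves the claim.

**(c)** For a unit vector $v$, take $\alpha(\omega)=\rho(\omega)\sin(\langle v,\omega\rangle/\sigma)$. The corresponding function has $\|f_v\|_\rho\le1$ and equals
$$f_v(x)=i\,e^{-(1+\sigma^2\|x\|_2^2)/2}\sinh(\sigma\langle v,x\rangle).$$
With $b=1/(d+2)$, Gaussian integration gives
$$\langle f_v,f_{v'}\rangle_\mu=e^{b-1}(1+2/d)^{-d/2}\sinh(b\langle v,v'\rangle).$$
It follows that $\|f_v-f_{v'}\|_\mu^2\ge2e^{-2}b(1-\langle v,v'\rangle)$.

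Draw $v$ uniformly from the sphere, independently of the data. Let $v'$ be its reflection in the span of the data, which almost surely has dimension $d/2$. Given the data, $v'$ is also uniform, and $f_v$ and $f_{v'}$ produce the same observations.

By symmetry, $\langle v,v'\rangle\le0$ with probability $1/2$. In that case $\|f_v-f_{v'}\|_\mu\ge1/(e\sqrt{m+1})$, so the estimator errs by at least half this amount on one of the two functions. Its probability of such an error, averaged over $v$, is therefore at least $1/4$. Some fixed $v$ does at least as badly as this average.

**(d)** Let $S$ attain $\Lambda_{\rm R}$, and let $g$ be a standard complex Gaussian vector supported on $S$. For $T\subset S$ with $|T|\le s/8$, let $P_T^\perp$ project onto the orthogonal complement of the range of $A_T$.

By interlacing, $P_T^\perp A_S/\sqrt m$ has at least $s/8$ singular values of size at least $\sqrt{\Lambda_{\rm R}}$. Thus $\|P_T^\perp Ag\|_m^2\ge\Lambda_{\rm R}Z_T$, where $Z_T$ is a sum of at least $s/8$ independent exponential variables of mean one. Markov's inequality applied to $\exp(-2^{24}Z_T)$ gives
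$$\mathbb P(Z_T\le2^{-25}s)\le e^{s/2}8^{-s}.$$

The union of these events over at most $2^s$ sets $T$ has probability below $1/2$. Also, $\|g\|_1\le\sqrt s\|g\|_2\le2s$ with probability at least $3/4$. So some $g$ avoids the union and satisfies this norm bound. Take $c=g/\|g\|_1$. ∎

### C.5 Proof of Proposition 4

With probability at least $1-\delta$, all $md+Nq$ Gaussian coordinates lie within $\sqrt{2\log(2mNd/\delta)}$ standard deviations of zero. Then
$$|\langle x_k,\omega_j\rangle|\le T:=2q\gamma\sigma\log(2mNd/\delta)\quad\text{for all }k,j.$$

Let $p=\lceil e^2T+\log(mN)\rceil$. On the sample, each feature differs from its Taylor polynomial of degree $p-1$ by at most
$$T^p/p!\le(eT/p)^p\le1/(mN).$$
Each of these polynomials involves at most $q$ variables. Their sample vectors therefore span a space of dimension at most
$$\binom dq\binom{p+q}q\le\binom dq\big(e(1+p/q)\big)^q\le r.$$

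Project the columns of $A_S$ onto this space and onto its orthogonal complement. This writes $G_S=G'+G''$ with both terms positive semidefinite, $\operatorname{rank}G'\le r$ and $\operatorname{tr}G''\le s/(mN)^2\le1/(mN)$. By (6), $\Phi(G_S)\le r+1$. By Weyl's inequality, $\lambda_i(G_S)\le1/(mN)$ for all $i>r$. Both claims follow. ∎
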